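# Oracle inequalities for data-driven model collections, with an exact threshold in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** In high-dimensional clustering, the competing models are often proposed by an algorithm that has already seen the data. For a general algorithm, known oracle inequalities either pay for every model it could have proposed or run it on a subsample. We show that it suffices to pay for the models actually proposed on the full sample, provided the oracle value is averaged by $\ln\mathbb E\exp$. With the ordinary expectation, this is impossible.

In density estimation, the result holds for every true density when the $\chi^2$ divergence between model elements is comparable to their squared Hellinger distance. For Gaussian mixtures with known variance, means of bounded norm and boundedly many components, it gives a complexity term proportional to the dimension, free of $\ln p$ and $\ln n$.

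For linear models in Gaussian noise of known variance, the inequality holds for all collections if and only if the coefficient of the model weights exceeds 1. The proof rests on a square-root law: a list of $M$ estimates that fails with probability $\delta$ can be replaced, at an enlarged radius, by one estimate that fails with probability about $\sqrt{M\delta}$. Both exponents are optimal. The estimators are not claimed to be computationally efficient.

**Key-words:** Random model collection, Oracle inequality, Variable selection, Gaussian mixture clustering, Prékopa–Leindler inequality.

## 1 Introduction

Model-based clustering of $n$ individuals described by $p$ variables requires a number of clusters $K$ and a set $J$ of relevant variables. For large $p$ the pairs $(K,J)$ cannot all be examined. Meynet and Maugis-Rabusseau (2012) therefore let the $\ell_1$ procedure of Pan and Shen (2007) propose a short list of models, and select one by penalized maximum likelihood.

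Their oracle inequality uses weights that are summable over the whole deterministic collection, so a model of dimension $D$ is charged about $D\ln(p/D)/n$ for the search. They observe that this may be too pessimistic when the random list is short, and that $D/n$ might be enough. This raises a general question. *Can the cost of model selection depend only on the random collection, however that collection was produced?*

Earlier work falls into three groups.

- The first allows arbitrary data-driven choices but keeps deterministic weights. It includes Baraud (2011), Baraud, Giraud and Huet (2014), and the extension of the Lasso-MLE theorem by Devijver (2015).
- The second splits or clones the sample (Nemirovski, 2000; Yang, 2000; Birgé, 2006). Its oracle is built from fewer or noisier observations, which can be much worse near a recovery threshold.
- The third uses the full sample for candidates of a special form: projections (Leung and Barron, 2006), affine estimators (Dalalyan and Salmon, 2012; Peng, 2026) or Lipschitz estimators (Bellec and Zhang, 2021). Mixture fits along a regularization path have none of these forms in general.

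In this paper, nothing is assumed about the algorithm beyond measurability. The weights need only be summable over the collection it returns. The oracle value is then random, and the answer depends on how it is averaged.

With the ordinary expectation, the answer is no. With the exponential mean $\ln\mathbb E\exp$, it is yes for every true density, provided the $\chi^2$ and squared Hellinger divergences are comparable on the models (Theorem 1). That condition cannot simply be dropped. In Gaussian noise of known variance we find the exact boundary: the inequality holds for all collections precisely when the weights enter with a coefficient $\kappa>1$ (Theorem 2).

The boundary comes from a square-root law relating list estimation to point estimation (Theorem 3). In coding theory, list decoding is known to yield unique decoding through sharp thresholds, after a slight reduction of the noise (Pernice, Sprumont and Wootters, 2025; see Tillich and Zémor, 2004, for Gaussian thresholds). Here the noise level is unchanged and the parameter set is arbitrary.

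Section 2 describes the two frameworks and Section 3 the procedure. The model selection theorems are stated in Section 4 and applied to clustering in Section 5. Section 6 gives the square-root law, and Section 7 is a discussion. The main proofs are in the Appendix.

## 2 Random model collections

A *random collection* assigns to every possible dataset $y$ a nonempty, at most countable family of nonempty models $(S_m)_{m\in\mathcal M(y)}$. Each model has a dimension $D_m$ and a weight $x_m$, and

$$\sum_{m\in\mathcal M(y)}e^{-x_m}\le 1. \tag{1}$$

Models, dimensions and weights may all depend on $y$. The statistician knows this map and may evaluate it on any dataset. All maps and choices below are assumed measurable.

### 2.1 Density estimation

We observe an i.i.d. sample $Y=(Y_1,\dots,Y_n)$ with density $s$ on some measure space. Put

$$h^2(t,u)=\tfrac12\int(\sqrt t-\sqrt u)^2,\qquad \chi^2(t,u)=\int\frac{(t-u)^2}{u}.$$

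Dimension is meant in the metric sense of Le Cam and Birgé. For all $R\ge2\eta>0$, a subset of $S_m$ with mutual $h$-distances greater than $\eta$ must have at most $(R/\eta)^{D_m}$ points in any ball of radius $R$.

All models lie in a class $\mathcal F$ of densities such that, for some $\tau\ge1$,

$$\chi^2(t,u)\le\tau\,h^2(t,u)\qquad\text{for all }t,u\in\mathcal F. \tag{2}$$

The true density need not belong to $\mathcal F$.

### 2.2 Gaussian observations

We observe $Y=f+Z$, where $f\in\mathbb R^N$ and $Z$ is standard Gaussian. Any known variance reduces to this case by scaling. The models are linear subspaces, $D_m=\dim S_m$, and $d(f,S_m)$ is the Euclidean distance.

## 3 The cross-imputation procedure

### 3.1 Motivation

Penalized likelihood cannot ignore the search that produced the models. Under pure noise, the best of $p$ variables increases the loglikelihood by about $\ln p$, so it overcomes any fixed penalty per parameter (compare Birgé and Massart, 2007).

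A hold-out test has the opposite problem, because the algorithm is only assumed to work on $n$ observations. We therefore replace the held-out observations by simulated ones. To compare $u$ and $v$, we ask the algorithm to find $u$ again when the gap is filled from $v$, and to find $v$ again when it is filled from $u$. The two recovered densities are then tested on the held-out data.

The coarse-to-fine use of tests goes back to Le Cam (1973) and Birgé (2006), and the test statistic is that of Baraud and Birgé (2018). Controlling data reuse by a change of measure is familiar from adaptive data analysis (Dwork *et al.*, 2015).

### 3.2 Description

Fix $\beta\in(0,1]$, and let $\varepsilon=\varepsilon(\tau)\le2^{-20}\tau^{-1/2}$ be the constant of Lemma 1 in Appendix A. Put

$$k=\Big\lfloor\frac{\beta n\varepsilon^2}{536\,\tau}\Big\rfloor,\qquad \psi_{t,w}=\frac{\sqrt w-\sqrt t}{\sqrt w+\sqrt t}\quad(0/0=0).$$

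At a scale $d\in(0,1]$, write $z=kd^2$ and $b=2^{-14}z$. Call a model *allowed* if $(D_m+x_m)\ln(8/\varepsilon)\le b$. In each allowed model of $\mathcal M(y)$, take a maximal subset with mutual distances greater than $\varepsilon d/2$. Let $\mathcal N_d(y)$ be the union of these subsets. By (1),

$$\mathcal N_d(y)\text{ has at most }\textstyle\sum_m e^{b-x_m}\le e^b\text{ points in any ball of radius }4d. \tag{3}$$

One step at scale $d$ updates a current density $c$ as follows.

1. The candidates are the points of $\mathcal N_d(Y)$ within $2d$ of $c$.
2. For each candidate $v$, draw $\lceil e^b\rceil$ independent $k$-samples $W$ from $v$, called *trials*. Let $\mathcal L_v$ be the union of the sets $\mathcal N_d(Y_1,\dots,Y_{n-k},W)$ over these trials.
3. For candidates $u,v$, let $u_v$ be a point of $\mathcal L_v$ within $2\varepsilon d$ of $u$, if there is one. Say that $u$ *beats* $v$ if $u_v$ exists and either $v_u$ does not exist or $\sum_{i>n-k}\psi_{u_v,v_u}(Y_i)<0$.
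4. Replace $c$ by a candidate $u$ that beats every candidate farther than $2d/5$ from $u$. If there is none, keep $c$.

Start from any point of a model of $\mathcal M(Y)$. Perform the steps at $d=1,\frac12,\frac14,\dots$ as long as $kd^2\ge1$. The final density is $\hat s$. It belongs to one of the proposed models.

## 4 Model selection

### 4.1 An oracle inequality for densities

**Theorem 1.** *There are constants $\kappa$ and $C$, depending only on $\tau$, with the following property. For every random collection satisfying (1) and (2), every $\beta\in(0,1]$ and every density $s$,*

$$\mathbb E\,h^2(s,\hat s)\le\frac{C}{\beta n}\big(1+\Lambda(s)\big),$$

*where*

$$\Lambda(s)=\ln\mathbb E\exp\Big(\inf_{m\in\mathcal M(Y)}\big\{\beta n\,h^2(s,S_m)+\kappa(D_m+x_m)\big\}\Big).$$

The proof is given in Appendix A.

For a deterministic collection and $\beta=1$, this is the classical bound $C\inf_m\{h^2(s,S_m)+(1+D_m+x_m)/n\}$. More generally, suppose that the infimum exceeds $B+u$ with probability at most $e^{-2u}$ for all $u>0$. Then $\Lambda(s)\le B+\ln2$. Taking $\beta$ small accommodates larger fluctuations of the bias.

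Both the exponential mean and a condition on the models are needed.

**Proposition 1.** *In each of the following cases, no choice of constants and estimators makes the inequality of Theorem 1 hold for all $n$ and all collections:*

1. *$\ln\mathbb E\exp$ is replaced by $\mathbb E$, even when $\mathcal F=\{\mathcal N(\mu,I):\|\mu\|\le1\}$ in arbitrary dimension;*
2. *Condition (2) is removed, even when the collection consists of two single densities.*

### 4.2 The exact threshold in Gaussian noise

Since $\kappa$ appears inside an exponential moment, it cannot be absorbed into $C$. In the framework of Section 2.2, put

$$\Lambda(f)=\ln\mathbb E_f\exp\Big(\inf_{m\in\mathcal M(Y)}\big\{\beta\,d^2(f,S_m)+\kappa_1D_m+\kappa x_m\big\}\Big).$$

**Theorem 2.** *Let $\beta\in(0,1]$.*

1. *If $\kappa>1$, there are $\kappa_1$ and $C$, depending only on $\kappa$, with the following property. For every $N$ and every random collection of subspaces satisfying (1), some estimator $\hat f$ satisfies*

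$$\mathbb E_f\|\hat f-f\|^2\le\frac C\beta\big(1+\Lambda(f)\big)\qquad\text{for all }f\in\mathbb R^N. \tag{4}$$

2. *If $0\le\kappa\le1$, no constants $\kappa_1$ and $C$ have this property, even for collections of lines.*

The first part is proved in Appendix B, where $\hat f$ is obtained from the minimax theorem. The second part and Proposition 1 are proved in Appendix C.

To illustrate the benchmark, let $f$ have $D$ nonzero coordinates, each of size at least $A=4\sqrt{\ln N}$. Let the only model be spanned by the $D$ coordinates where $|Y_j|$ is largest. Matching each missed coordinate with a wrongly selected one gives

$$d^2(f,S)\le4\sum_jZ_j^2\,\mathbf 1\{|Z_j|\ge A/2\}.$$

With $\beta=1/16$, it follows that $\Lambda(f)\le\kappa_1D+\sqrt2\,Ne^{-A^2/16}=\kappa_1D+\sqrt2$. Thus (4) recovers the order $D$, where uniform deterministic weights give $D\ln(eN/D)$.

## 5 Applications

Write $D_{(K,J)}=K(1+|J|)$. Suppose that an algorithm returns at most $e^{D_{(K,J)}}$ models for each value of $(K,|J|)$. This can always be enforced by discarding models. Since $D_{(K,J)}\ge K+|J|$, the weights $x_m=2D_{(K,J)}$ satisfy (1).

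### 5.1 Variable selection in Gaussian mixtures

Let $\mathcal S_{(K,J)}$ consist of the mixtures $\sum_{l\le K}\pi_l\,\mathcal N(\mu_l,I_p)$ whose means vanish outside $J$ and satisfy $\|\mu_l\|\le R$.

**Corollary 1.** *Let $\mathcal M(Y)$ be any such random collection with $K\le K_{\max}$, for instance one extracted from a Lasso path. For every density $s$ on $\mathbb R^p$ and every $\beta\in(0,1]$,*

$$\mathbb E\,h^2(s,\hat s)\le\frac{C}{\beta n}\Big[1+\ln\mathbb E\exp\Big(\inf_{(K,J)\in\mathcal M(Y)}\big\{\beta n\,h^2(s,\mathcal S_{(K,J)})+\kappa D_{(K,J)}\big\}\Big)\Big],$$

*where $\kappa$ and $C$ depend only on $R$ and $K_{\max}$.*

*Proof.* Lee and Ma (2026) prove (2) for unit-covariance Gaussian location mixtures with means in a ball of radius $R$. Their constant depends only on $R$.

Doss *et al.* (2023, Section 4.2) consider such mixtures with $K$ components on $\mathbb R^{|J|}$. They prove that a Hellinger ball of radius $\rho$ in this class is covered by $(\rho/\eta)^{c|J|}$ balls of radius $\eta\le\rho/2$, where $c=c(K,R)$.

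The coordinates outside $J$ do not affect Hellinger distances within $\mathcal S_{(K,J)}$. Comparing packings with coverings shows that this model has dimension at most $3c|J|$. Theorem 1 applies. ∎

### 5.2 Recovering the cluster centres

Conditionally on the labels, a spherical mixture sample is a Gaussian observation in $\mathbb R^{n\times p}$. Row $i$ of its mean $f$ is the centre of the cluster containing individual $i$.

Let the algorithm return pairs $(\mathcal P,J)$, where $\mathcal P$ is a partition into $K$ classes. To each pair associate the matrices whose rows agree within each class and vanish outside $J$. This space has dimension $K|J|$.

For known variance, Theorem 2 gives (4) with a complexity term equal to an absolute constant times $D_{(K,J)}$. No bound on $K$ or on the centres is required. Uniform deterministic weights would add about $n\ln K+|J|\ln(ep/|J|)$.

## 6 The square-root law

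In the framework of Section 2.2, let $\hat f_1,\dots,\hat f_M$ be arbitrary estimators, with $M\ge2$. Put $\ell=\min_j\|\hat f_j-f\|$, and let $F$ be any subset of $\mathbb R^N$.

**Theorem 3.**

1. *Suppose that $\sup_F\mathbb P_f(\ell>\rho)\le\delta$, where $0<\delta<1$ and $\rho\ge\sqrt{\ln(M/\delta)}$. For every $L\ge2$, some randomized estimator satisfies*

$$\sup_F\mathbb P_f\big(\|\hat f-f\|>2L\rho\big)\le12\sqrt{M\delta}\,(M/\delta)^{20/L}.$$

2. *For $q>4$ and $\xi>0$, some estimator satisfies*

$$\sup_F\mathbb E_f\|\hat f-f\|^2\le C_{q,\xi}\Big(M^{2/q+\xi}\sup_F(\mathbb E_f\ell^q)^{2/q}+\ln M\Big).$$

3. *Let $M\ge2$ and $\eta\in(0,1]$. For all large $a$, there are $N$, $F$ and $M$ estimators such that, for all $\theta\in(0,1)$ and $q>0$,*

$$\sup_F\mathbb P_f(\ell>0)\le C_\theta(\eta^2/M)^\theta,\qquad\sup_F\mathbb E_f\ell^q\le C_{\theta,q}\,a^q(\eta^2/M)^\theta,$$

*while every estimator has $\sup_F\mathbb P_f(\|\hat f-f\|\ge a)\ge\eta/2$.*

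Let $a\to\infty$ in part 3, and then let $\eta\to0$ or $M\to\infty$. This shows that neither exponent in $\sqrt{M\delta}$ can be improved while keeping the other. It also shows that part 2 fails for every $q<4$, already with $M=2$, and that the power of $M$ cannot be below $2/q$.

In particular, the minimax quadratic risk of a union of two sets is controlled, uniformly in the dimension, by their minimax risks of any order $q>4$. It is not controlled by those of any order $q<4$.

There is also a consequence for codes on the Gaussian channel. Suppose that a finite code has minimum distance $\Delta$ and a list decoder of size $M$ with average error at most $\delta$, where $1\le\ln(M/\delta)<\Delta^2/4$. Then maximum likelihood decoding at the same noise level has average error at most

$$12\sqrt{M\delta}\,\exp\big(20\ln^{3/2}(M/\delta)/\Delta\big).$$

This follows from Proposition 2 below, with the uniform prior, $T=r^2=\ln(M/\delta)$, $R=\infty$ and $L\uparrow\Delta/r$.

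## 7 Discussion

A complexity term proportional to the dimension is attainable for data-driven collections. What replaces the cost of the search is the reliability of the search, as measured by an exponential moment. Theorem 1 therefore complements the inequality of Meynet and Maugis-Rabusseau, which keeps the ordinary expectation and pays the deterministic weights. Proposition 1 shows that the two advantages cannot be combined in general.

The results do not justify a linear penalty for the penalized maximum likelihood estimator itself. The procedure of Section 3 may call the algorithm exponentially many times, and the Gaussian estimators are nonconstructive. Efficient versions, unknown variance, and the case $q=4$ of Theorem 3 remain open.

## A Proof of Theorem 1

### A.1 The test

**Lemma 1.** *Let $V_1,\dots,V_k$ be i.i.d. with density $s$, and let $z=kd^2$. There is $\varepsilon=\varepsilon(\tau)\in(0,2^{-20}\tau^{-1/2}]$ such that, for all densities $t$ and $w$:*

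*(a) if $h(s,w)\ge d/4$, then $\mathbb P\big(\sum_i\psi_{s,w}(V_i)\ge-z/64\big)\le e^{-z/2048}$;*

*(b) if $h(s,t)\le3\varepsilon d$ and $h(s,w)\le4d$, then $\mathbb P\big(\sum_i(\psi_{t,w}-\psi_{s,w})(V_i)\ge z/64\big)\le e^{-34\tau z}$.*

*Proof.* Write $a=\sqrt s$, $a_1=\sqrt t$, $a_2=\sqrt w$, $\psi=\psi_{s,w}$ and $g=\psi_{t,w}-\psi$.

(a) Put $h=h(s,w)$. We have

$$a^2\psi-\tfrac14(a_2^2-a^2)=-\frac{(a_2-a)^2(3a+a_2)}{4(a+a_2)}\le-\tfrac14(a_2-a)^2.$$

Hence $\mathbb E\psi\le-h^2/2$. Also $\mathbb E\psi^2\le2h^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\psi/16}\le e^{-3h^2/128}$. Therefore

$$\mathbb P\Big(\sum_i\psi(V_i)\ge-kh^2/4\Big)\le e^{-kh^2/128},$$

and $kh^2\ge z/16$ gives (a).

(b) On $\{s>0\}$ we have $ag=\frac12(a-a_1)(1-\psi)(1+\psi_{t,w})$. Thus $a|g|\le2|a-a_1|$ and $\mathbb Eg^2\le72\varepsilon^2d^2$. Moreover,

$$a^2g-\tfrac14(a^2-a_1^2)=(a-a_1)\Big[\tfrac a2\big(g(1-\psi)-\psi^2\big)+\tfrac14(a-a_1)\Big].$$

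The bracket is at most $\frac12|a_2-a|+\frac94|a-a_1|$ in absolute value. By the Cauchy–Schwarz inequality,

$$\mathbb Eg\le h(s,t)h(s,w)+\tfrac92h^2(s,t)\le16\varepsilon d^2.$$

Since $|g|\le2$, Chernoff's bound shows that the probability in (b) is at most

$$\exp\big(-z\big[\lambda/64-16\lambda\varepsilon-36\lambda^2e^{2\lambda}\varepsilon^2\big]\big)$$

for every $\lambda>0$. Take $\lambda=64(34\tau+1)$, and then take $\varepsilon$ small enough. ∎

### A.2 One step

Say that a dataset $y$ *misses* if $\mathcal N_d(y)$ has no point within $\varepsilon d$ of $s$. Let $\delta$ be the probability that $Y$ misses.

**Lemma 2.** *Let $c$ depend arbitrarily on $Y$ and on earlier simulations, and let $c'$ be its update at scale $d$. For an absolute constant $C_0$,*

$$\mathbb P\big(h(s,c)\le d,\ h(s,c')>d/2\big)\le C_0e^{-b}+3e^{66\tau z}\sqrt\delta.$$

*Proof.* We may assume $\delta<1$. There is then a deterministic $\bar s\in\mathcal F$ with $h(s,\bar s)\le\varepsilon d$.

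Let $\mathcal G$ be generated by $Y$ and the earlier simulations. We work on the $\mathcal G$-measurable event that $h(s,c)\le d$ and $Y$ does not miss. This costs probability $\delta$. On this event, some candidate $u^*$ satisfies $h(s,u^*)\le\varepsilon d$, and every candidate $v$ satisfies $h(s,v)\le3d$. By (2),

$$\chi^2(v,\bar s)\le16\tau d^2,\qquad\chi^2(u^*,\bar s)\le4\tau\varepsilon^2d^2.$$

Let $W$ be a trial drawn from $v$, and let $\bar W$ be a $k$-sample from $\bar s$ independent of $\mathcal G$. For any set $E$, the Cauchy–Schwarz inequality gives

$$\mathbb P\big((Y,W)\in E\mid\mathcal G\big)\le e^{k\chi^2(v,\bar s)/2}\;\mathbb P\big((Y,\bar W)\in E\mid Y\big)^{1/2}. \tag{5}$$

We sum such bounds over candidates and trials, and take expectations using Jensen's inequality. There are at most $e^b$ candidates, with at most $2e^b$ trials each.

*Step 1. Every candidate has a clean trial.* Let $O=\{s<\bar s/4\}$, and call a trial *clean* if it has no point in $O$. We have $\bar s(O)\le8h^2(s,\bar s)\le8\varepsilon^2d^2$. Hence

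$$v(O)\le\bar s(O)+\sqrt{\bar s(O)\chi^2(v,\bar s)}\le12\sqrt\tau\,\varepsilon d^2.$$

Given $\mathcal G$, a trial is clean with probability at least $e^{-24\sqrt\tau\varepsilon z}\ge e^{-b/2}$. The probability that some candidate has no clean trial is at most $e^b\exp(-e^{b/2})$, which is at most a constant times $e^{-b}$.

*Step 2. No clean trial misses.* On $O^c$,

$$\frac{(v-s)^2}s\le\frac{8(v-\bar s)^2}{\bar s}+18(\sqrt{\bar s}-\sqrt s)^2.$$

Here $v$ vanishes almost everywhere on $O^c\cap\{s=0\}$, by (2). Since $s(O)\le2\varepsilon^2d^2$,

$$\int_{O^c}\frac{v^2}s\le1+s(O)+8\chi^2(v,\bar s)+36h^2(s,\bar s)\le e^{130\tau d^2}.$$

Apply the argument of (5) to clean trials, with $s$ in place of $\bar s$. The completed reference dataset is then an $n$-sample from $s$. So the probability that some clean trial produces a dataset that misses is at most

$$2e^{2b}e^{65\tau z}\sqrt\delta\le2e^{66\tau z}\sqrt\delta.$$

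*Step 3. Distant points of $\mathcal L_{u^*}$ score badly.* Consider the event that some $w\in\mathcal L_{u^*}$ satisfies $d/4\le h(s,w)\le4d$ and $\sum_{i>n-k}\psi_{s,w}(Y_i)\ge-z/64$.

With $\bar W$ in place of a trial, the net is independent of the held-out observations. By (3) and Lemma 1(a), the corresponding probability is at most $e^{b-z/2048}=e^{-7b}$. By (5), the event has probability at most

$$2e^b\,e^{2\tau\varepsilon^2z}\,e^{-7b/2}\le2e^{-b}.$$

*Step 4. Nearby points of $\mathcal L_v$ score like $s$.* Consider the event that, for some $v\ne u^*$, there are $t\in\mathcal L_v$ and $w\in\mathcal L_{u^*}$ with

$$h(s,t)\le3\varepsilon d,\qquad h(s,w)\le4d,\qquad\sum_{i>n-k}(\psi_{t,w}-\psi_{s,w})(Y_i)\ge z/64.$$

Apply (5) to pairs of trials, replacing both by independent samples from $\bar s$. By (3) and Lemma 1(b), this event has probability at most

$$4e^{3b}\,e^{16\tau z}\big(e^{2b-34\tau z}\big)^{1/2}\le4e^{-b}.$$

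*Conclusion.* Suppose that none of these four failures occurs. Let $v$ be a candidate with $h(u^*,v)>2d/5$. By Steps 1 and 2, $t=u^*_v$ exists, and $h(s,t)\le3\varepsilon d$.

If $w=v_{u^*}$ exists, then $d/4\le h(s,w)\le4d$. Steps 3 and 4 then give $\sum_{i>n-k}\psi_{t,w}(Y_i)<0$. So $u^*$ beats $v$ in either case, and $u^*$ is eligible in the update.

Two candidates cannot beat each other, because $\psi_{t,w}=-\psi_{w,t}$. Hence every eligible candidate is within $2d/5$ of $u^*$, and therefore within $d/2$ of $s$. ∎

### A.3 End of the proof

If $k=0$, the theorem is trivial for large $C$, since $h\le1$. Otherwise $k\ge\beta n\varepsilon^2/(1072\tau)$.

Take $\kappa=134\cdot2^{14}\tau\ln(8/\varepsilon)$. If $Y$ misses, each model is either not allowed or at distance at least $\varepsilon d/2$ from $s$. In both cases,

$$\beta nh^2(s,S_m)+\kappa(D_m+x_m)\ge134\tau z.$$

Markov's inequality gives $\delta\le e^{\Lambda(s)-134\tau z}$. By Lemma 2, the step at scale $d$ is the first to fail with probability at most $(C_0+3)e^{\Lambda(s)/2-b}$.

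A step at scale $d$ moves the current density by at most $2d$. So if the first failure occurs at scale $d$, then $h(s,\hat s)\le5d$. If no step fails, then $h^2(s,\hat s)\le1/k$. Therefore

$$\mathbb Eh^2(s,\hat s)\le\frac1k+25\sum_{j\ge0}4^{-j}\min\Big\{1,\,(C_0+3)e^{\Lambda(s)/2-2^{-14}k4^{-j}}\Big\}\le\frac{C'(1+\Lambda(s))}k.\qquad∎$$

## B The Gaussian upper bounds

Let $\pi$ be a finitely supported prior, and let $\phi_f$ be the density of $\mathcal N(f,I)$. Let $X\sim\pi$ and $Y=X+Z$. Let $X'$ be a draw from the posterior, independent of $X$ given $Y$. Put

$$G(u)=\mathbb P(\|X-X'\|>u).$$

The quadratic Bayes risk equals $\frac12\mathbb E\|X-X'\|^2$.

Fix $r\ge1$, and let $B_f$ be the closed ball of radius $r$ about $f$. For $f,g$ in the support of $\pi$, define

$$\bar\phi=\sum_u\pi_u\phi_u,\qquad a_f=\sum_{u\in B_f}\pi_u\phi_u,\qquad J_{f,g}(T)=\int\frac{\phi_f\,\phi_g}{\max(\bar\phi,\,e^Ta_f)}.$$

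The posterior mass of $B_f$ is $\omega_f=a_f/\bar\phi$, and

$$\pi_f\pi_gJ_{f,g}(T)=\mathbb E\Big[\mathbf 1\{X=f,X'=g\}\min\big(1,e^{-T}/\omega_f(Y)\big)\Big]. \tag{6}$$

In particular, $\pi_f\pi_gJ_{f,g}(0)=\mathbb P(X=f,X'=g)$. Call $g$ *regular* if $\mathbb P_g(\omega_g(Y)\ge e^{-r^2})\ge1/2$.

### B.1 An inequality for pairs

**Lemma 3.** *Let $\Delta=\|f-g\|\ge2r$ and $0<T\le r^2$. If $g$ is regular and $\pi(B_f)\le\pi(B_g)$, then*

$$J_{f,g}(0)\le e^{(1/2+20r/\Delta)T}J_{f,g}(T).$$

*Proof.* Write $J(T)=\int q_T$ for the integral defining $J_{f,g}(T)$. Put

$$v=g-f,\quad W=\ln(\phi_g/\phi_f),\quad T_1=\Delta^2/2,\quad t=T/T_1\in(0,\tfrac12],\quad\mu=(1+t)/2.$$

*Step 1. Interpolation.* The logarithm of a sum of exponentials of affine functions is convex. Hence $\ln q_T(y)+\|y\|^2/2$ is jointly concave in $(y,T)$, which gives

$$q_T\big((1-t)y+ty'\big)\ge q_0(y)^{1-t}\,q_{T_1}(y')^t\,e^{t(1-t)\|y'-y\|^2/2}.$$

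The function $W$ is affine with gradient $v$, so $\|y'-y\|^2/2\ge(W(y')-W(y))/2-\Delta^2/8$.

The Prékopa–Leindler inequality (Prékopa, 1973) states that if nonnegative functions satisfy $H((1-t)y+ty')\ge H_0(y)^{1-t}H_1(y')^t$ for all $y,y'$, then $\int H\ge(\int H_0)^{1-t}(\int H_1)^t$. With $I(T')=\int q_{T'}e^{(1-t)W/2}$, it yields

$$J(T)\ge e^{-t(1-t)\Delta^2/8}\Big(\int q_0e^{-tW/2}\Big)^{1-t}I(T_1)^t.$$

Hölder's inequality gives $J(0)\le(\int q_0e^{-tW/2})^{1-t}I(0)^t$. Consequently,

$$\ln\frac{J(0)}{J(T)}\le t\Big[\frac{(1-t)\Delta^2}8+\ln\frac{I(0)}{I(T_1)}\Big]. \tag{7}$$

From now on, evaluate all functions at $g+Z$. Then $W=\Delta^2/2+\langle v,Z\rangle$, and

$$I(T')=\mathbb E\Big[e^{-\mu W}\frac{\phi_g}{\max(\bar\phi,e^{T'}a_f)}\Big].$$

*Step 2. Upper bound for $I(0)$.* Jensen's inequality gives $\bar\phi\ge a_g\ge\pi(B_g)\,\phi_g\,e^{\langle w,Z\rangle-r^2/2}$ for a fixed vector $w$ with $\|w\|\le r$. Therefore

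$$I(0)\le\pi(B_g)^{-1}\exp\big(-\mu\Delta^2/2+\mu^2\Delta^2/2+2r\Delta\big).$$

*Step 3. Lower bound for $I(T_1)$.* We have $\mathbb E[a_g/\phi_g]=\pi(B_g)$, and

$$\mathbb E[a_f/\phi_f]=\sum_{u\in B_f}\pi_ue^{\langle u-f,v\rangle}\le\pi(B_g)e^{r\Delta}.$$

By regularity, Markov's inequality and the normal tail, the following hold together with probability at least $\frac12-\frac1{10}-\frac1{10}-\frac1{20}=\frac14$:

$$\omega_g\ge e^{-r^2},\quad\frac{a_g}{\phi_g}\le10\pi(B_g),\quad\frac{a_f}{\phi_f}\le10\pi(B_g)e^{r\Delta},\quad|\langle v,Z\rangle|\le2\Delta.$$

On this event, both $\bar\phi/\phi_g$ and $e^{T_1}a_f/\phi_g=e^{-\langle v,Z\rangle}a_f/\phi_f$ are at most $10\pi(B_g)e^{3r\Delta}$. Thus

$$I(T_1)\ge\big(40\pi(B_g)\big)^{-1}\exp\big(-\mu\Delta^2/2-5r\Delta\big).$$

*Conclusion.* We have $\ln40\le2r\Delta$ and $(1-t)/8+\mu^2/2\le(1+t)/4$. So the right side of (7) is at most

$$t\big[(1+t)\Delta^2/4+9r\Delta\big]=T\big[\tfrac12+T/\Delta^2+18r/\Delta\big].$$

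Finally, $T/\Delta^2\le r/\Delta$. ∎

### B.2 Posterior concentration

**Proposition 2.** *Let $r\ge1$, $0<T\le r^2$, $L\ge2$, $Lr<R\le\infty$ and $\gamma=1/2+20/L$. Let $y\mapsto\mathcal A(y)\subset\mathbb R^N$ be such that the intersection of $\mathcal A(y)$ with any ball of radius $R$ is covered by at most $Q$ sets of diameter at most $r$. For any $F\subset\mathbb R^N$, put $\delta=\mathbb P(X\in F,\,X\notin\mathcal A(Y))$. Then*

$$G(Lr)\le4\pi(F^c)+6e^{\gamma T}\big(\delta+Qe^{-T}\big)+5G(R).$$

*Proof.* Put

$$U=\mathbb E\Big[\mathbf 1\{X\in F,\ \|X-X'\|\le R\}\min\big(1,e^{-T}/\omega_X(Y)\big)\Big].$$

Condition on $(Y,X')$, and cover the part of $\mathcal A(Y)$ within $R$ of $X'$. On each covering set, $\omega_X(Y)$ is at least the posterior mass of that set. Each set therefore contributes at most $e^{-T}$, and $U\le\delta+Qe^{-T}$.

Since $T\le r^2$, the irregular points of $F$ have prior mass at most

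$$2\,\mathbb P\big(X\in F,\ \omega_X(Y)<e^{-r^2}\big)\le2U+2G(R).$$

The pair $(X,X')$ is exchangeable, so

$$G(Lr)\le G(R)+2\,\mathbb P\big(Lr<\|X-X'\|\le R,\ \pi(B_X)\le\pi(B_{X'})\big).$$

In the last probability, discard the cases where $X\notin F$, $X'\notin F$ or $X'$ is irregular. They have total probability at most $2\pi(F^c)+2U+2G(R)$. By Lemma 3 and (6), what remains is at most $e^{\gamma T}U$. Adding these bounds proves the claim. ∎

### B.3 From priors to estimators

We use the following form of the minimax theorem (Le Cam, 1986, Chapter 2; Strasser, 1985, Section 46). Take a dominated experiment, a compact metric action space, and a nonnegative loss that is lower semicontinuous in the action. If every finitely supported prior has Bayes risk at most $c$, then some randomized rule has risk at most $c$ at every parameter.

Our action space is $\mathbb R^N\cup\{\infty\}$. Dividing the loss by a positive function $c(f)$ gives a pointwise version: if every such prior has Bayes risk at most $\int c\,d\pi$, then some rule has risk at most $c(f)$ at every $f$. For quadratic loss, Jensen's inequality removes the randomization.

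### B.4 Proof of Theorem 2, part 1

By monotonicity we may assume $\kappa\le2$. Put

$$\epsilon=(\kappa-1)/4,\qquad L=100/\epsilon,\qquad\kappa_1=\kappa\ln(1+32L).$$

Let $\pi$ be finitely supported on $\{\Lambda<\infty\}$. For $r\ge1$, set

$$b=\frac{\beta r^2}{16\kappa},\qquad T=2(1+\epsilon)b,\qquad R=4Lr,\qquad F=\{\Lambda\le\epsilon b\}.$$

Then $T\le r^2$, $\gamma T\le(1+3\epsilon/2)b$ and $(1-\gamma)T\ge(1+\epsilon/2)b$.

Let $\mathcal A(y)$ be the union of the $r/4$-neighbourhoods of the models with $\kappa_1D_m+\kappa x_m\le\kappa b$. A ball of radius $R$ in such a model is covered by $(1+32L)^{D_m}\le e^{b-x_m}$ balls of radius $r/4$. By orthogonal projection and (1), Proposition 2 applies with $Q=e^b$.

If $f\notin\mathcal A(Y)$, the infimum defining $\Lambda(f)$ is at least $\kappa b$. Markov's inequality gives $\delta\le e^{-(1+3\epsilon)b}$. Hence, for all $r\ge1$,

$$G(Lr)\le4\pi(\Lambda>\epsilon b)+12e^{-\epsilon b/2}+5G(4Lr).$$

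Multiply by $2r$ and integrate, bounding $G$ by 1 for $r<1$. With $V=\mathbb E\|X-X'\|^2$,

$$\frac V{L^2}\le1+\frac{16\kappa}{\epsilon\beta}\Big(4\int\Lambda\,d\pi+24\Big)+\frac{5V}{16L^2}.$$

Since $V$ is finite, the last term can be absorbed on the left. The Bayes risk $V/2$ is thus at most $C\beta^{-1}\int(1+\Lambda)\,d\pi$. Section B.3 gives (4). ∎

### B.5 Proof of Theorem 3, parts 1 and 2

Let $\pi$ be finitely supported on $F$. Apply Proposition 2 with $r=2\rho$, $R=\infty$, $Q=M$ and $T=\ln(M/\delta)$. For $\mathcal A(y)$, take the union of the balls of radius $\rho$ about the $\hat f_j(y)$. This gives

$$G(2L\rho)\le12M^\gamma\delta^{1-\gamma}. \tag{8}$$

Since $X'$ is a randomized estimator, Section B.3 yields part 1.

For part 2, let $\rho_0^2=M^{2/q+\xi}\sup_F(\mathbb E_f\ell^q)^{2/q}+\ln M$. By Markov's inequality,

$$\mathbb P_f(\ell>u\rho_0)\le\delta_u:=u^{-q}M^{-1-q\xi/2}.$$

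For $u\ge u_0(q,\xi)$ we have $\ln(M/\delta_u)\le u^2\rho_0^2$. Since $q>4$, we can choose $L$ so large that $q(1-\gamma)>2$ and $\gamma\le(1-\gamma)(1+q\xi/2)$. Then (8) gives $G(2Lu\rho_0)\le12u^{-q(1-\gamma)}$. Integration bounds the Bayes risk by $C_{q,\xi}\rho_0^2$, and Section B.3 concludes. ∎

## C The lower bounds

### C.1 A hypercube

Let $\varphi$ be the standard normal density. For $\eta\in(0,1]$ and large $a$, put

$$N=\lfloor\eta a/\varphi(a)\rfloor,\qquad F=\{-a,a\}^N.$$

Let $\nu_1$ be the number of coordinates where $Y$ and $f$ have different signs. It is binomial, with mean at most $\eta$ and tending to $\eta$ as $a\to\infty$.

Under the uniform prior, the signs of $Y$ are optimal for exact recovery. They fail with probability tending to $1-e^{-\eta}>\eta/2$. An estimate at distance less than $a$ from $f$ has the correct signs. So for large $a$, every estimator satisfies

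$$\sup_F\mathbb P_f(\|\hat f-f\|\ge a)\ge\eta/2. \tag{9}$$

*Proof of Theorem 2, part 2.* Take $\eta=1$, and use the lines $\mathbb Rg$ for $g\in F$. Give them the square-root weights familiar from guessing problems (Arıkan, 1996):

$$e^{-x_g(y)}=\frac{\sqrt{\phi_g(y)}}{\sum_{g'\in F}\sqrt{\phi_{g'}(y)}}.$$

These satisfy (1). For $f\in F$,

$$\mathbb E_fe^{x_f(Y)}=\sum_{g\in F}e^{-\|f-g\|^2/8}=(1+e^{-a^2/2})^N\le e^{\sqrt{2\pi}\,a}. \tag{10}$$

If $\kappa\le1$, then $\Lambda(f)\le\kappa_1+\sqrt{2\pi}\,a$ on $F$. By (9), every estimator has risk at least $a^2/2$ somewhere on $F$. Letting $a\to\infty$ contradicts (4). ∎

*Proof of Theorem 3, part 3.* Let the estimators be the $M$ most likely points of $F$. We use a fractional moment bound in the style of Gallager (1965).

The variables $\Gamma_j=\eta e^{f_jY_j}$ are independent. Since $f_jY_j\sim\mathcal N(a^2,a^2)$ has density at most $a^{-1}\varphi(a)e^u$ at $u$, each $\Gamma_j$ has density at most $\varphi(a)/(a\eta)\le1/N$.

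Flipping the coordinates of $f$ in a set $S$ multiplies the likelihood by $\prod_{j\in S}(\eta/\Gamma_j)^2$. Almost surely, exactly $\nu_1$ singletons make this product at least 1. Let $\nu_2$ count the sets of size at least 2 that do so. Then $\nu_2\ge\binom{\nu_1}2\ge\nu_1-1$.

If $\ell>0$, then $\nu_1+\nu_2\ge M$, and so $\nu_2\ge M/4$. For $1<\lambda<1/\theta$,

$$\nu_2\le\eta^2\prod_j(1+\Gamma_j^{-\lambda}),\qquad I:=\int_0^\infty\big[(1+u^{-\lambda})^\theta-1\big]du<\infty.$$

Markov's inequality gives

$$\mathbb P_f(\ell>0)\le(4\eta^2/M)^\theta(1+I/N)^N\le e^I(4\eta^2/M)^\theta.$$

Finally, $\ell\le2a\sqrt{\nu_1}$, and the moments of $\nu_1$ are bounded uniformly in $a$ and $\eta$. Hölder's inequality, combined with the last display for a slightly larger $\theta$, gives the moment bound. Together with (9), this proves part 3. ∎

### C.2 Proof of Proposition 1

*Part 1.* Take $\eta=1$ and $n\ge Na^2$. The models are the single densities $\mathcal N(g/\sqrt n,I_N)$ for $g\in F$. Their weights are those above, computed from the sufficient statistic $\sqrt n\,\bar Y\sim\mathcal N(f,I)$.

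By (10) and Jensen's inequality, the expected infimum is at most $\kappa\sqrt{2\pi}\,a$. Distinct models satisfy $h^2\ge a^2/(4n)$, and exact recovery fails with probability at least $1/2$ for some $f$. Hence every estimator has $n\,\mathbb Eh^2\ge a^2/32$ for some $f$. Let $a\to\infty$.

*Part 2.* Let $n\ge3$, and let $q$ be a large prime. Choose uniformly a polynomial $P$ of degree less than $n$ over $\mathbb F_q$. With equal probabilities, let $s$ be uniform on $\{(x,P(x))\}$ or on $\{(P(x),x)\}$, as a subset of $\mathbb F_q^2$.

The collection consists of the two interpolating densities, one for each orientation, with weights $\ln2$. It is defined arbitrarily when interpolation is not unique or not possible. It contains $s$ with probability at least $1-n^2/q$. Hence $\Lambda(s)\le\kappa\ln2+1$ for large $q$.

With probability tending to 1 as $q\to\infty$, the observations have distinct first coordinates, have distinct second coordinates, and are not collinear. The posterior then gives mass $1/2$ to each interpolant.

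Both interpolating polynomials have degree at least 2, so their graphs share at most $(n-1)^2$ points. The two densities therefore satisfy $h^2\ge1-n^2/q$. The Bayes risk exceeds $1/5$ for large $q$, whereas the claimed bound is of order $1/n$. Let $n\to\infty$. ∎
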